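# Averaging versus Inertia for Normally m-Generalized Hybrid Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the residual $\|x-Tx\|$ can be made with $n$ evaluations of a normally $m$-generalized hybrid self-mapping $T$ of a closed convex set. The mapping is assumed to have a fixed point, and its coefficients are assumed known. Quasi-nonexpansiveness gives the rate $n^{-1/2}$. We prove that the rate $(\log n/n)^{3/4}$ is always attainable if projections onto the set are allowed. The role of inertia is governed by a number $\gamma$ computed from the coefficients. Methods that form only convex combinations attain the rate $1/n$ when $\gamma=1$, and a geometric rate when $\gamma>-1$ and $\gamma\ne1$. For every $\gamma\le-1$ and suitable coefficients, we construct a mapping on which no such method improves the worst-case rate $n^{-1/2}$. An inertial algorithm based on Abel means overcomes this barrier. The constants in the upper bounds depend on the coefficients.

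2020 *Mathematics Subject Classification.* 47H09, 47H25, 47J25.

*Key words and phrases.* Cesàro mean; inertial algorithm; normally $m$-generalized hybrid mapping; rate of convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The fixed point set of $T:C\to C$ is written $F(T)$.

**Definition 1.1.** The mapping $T$ is *normally $m$-generalized hybrid* [10] if there are real numbers $a_k,b_k$ with $\sum_{k=0}^m a_k=\sum_{k=0}^m b_k=1$ such that

$$\sum_{k=0}^m a_k\|T^kx-Ty\|^2\le\sum_{k=0}^m b_k\|T^kx-y\|^2\qquad\forall x,y\in C.\tag{1.1}$$

We then say that $T$ has *index* $\gamma=\sum_{k=0}^m k(a_k-b_k)$.

**Remark 1.1.**

(1) The usual definition asks only that $\sum a_k>0$ and $\sum b_k\le\sum a_k$. Dividing by $\sum a_k$ and increasing $b_0$ gives the form above.

(2) Nonexpansive, nonspreading and hybrid mappings have index $1$. An $(\alpha,\beta)$-generalized hybrid mapping [9] has index $\alpha-\beta$.

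(3) The index belongs to the inequality, so one mapping may have several indices. No continuity of $T$ is assumed.

Baillon [1] showed that the Cesàro means

$$S_nx=\frac1{n+1}\sum_{k=0}^nT^kx\tag{1.2}$$

of a nonexpansive mapping with a fixed point converge weakly. Kocourek et al. [9] and Kondo and Takahashi [10] developed the weak convergence theory for the hybrid classes. Norm convergence of (1.2) can fail even for firmly nonexpansive mappings [2], and Hojo et al. [7] obtained it by adding shrinking projections.

Recently, Haruna et al. [6] combined Cesàro means of commuting normally $m$-generalized hybrid mappings with shrinking projections, a split equilibrium step and the inertial extrapolation

$$x_n=u_n+\theta_n(u_n-u_{n-1}).\tag{1.3}$$

Their evidence for acceleration is numerical. This raises two questions. Can every mapping satisfying (1.1) provably be accelerated? Does extrapolation achieve anything that averaging cannot?

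For nonexpansive mappings the answers are known. Halpern's iteration uses only convex combinations and has residual $O(1/n)$ [11, 16]. No deterministic method does better in the worst case [14], even with access to derivatives [8]. For the full class (1.1), the best rate we know of in the literature is the $n^{-1/2}$ that follows from quasi-nonexpansiveness. This is also the rate of nonsmooth convex minimization [12].

**Definition 1.2.** An *averaging method* with $n$ evaluations starts from $x\in C$ and successively chooses

$$y_k\in\operatorname{conv}\{x,Ty_0,\dots,Ty_{k-1}\},\qquad k=0,\dots,n.$$

It returns $y_n$. The weights may be chosen adaptively in any way.

This includes the Picard, Mann and Ishikawa iterations, Halpern's iteration anchored at $x$, Cesàro means, and all their compositions. A closely related class is studied for nonexpansive mappings in [4].

Our contributions are as follows. Here $R=\operatorname{dist}(x,F(T))$.

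(1) For $\gamma<0$ we give an inertial algorithm with residual $O(R(\log n/n)^{3/4})$ (Theorem 3.3). It uses the coefficients and $P_C$.

(2) For $\gamma>-1$ averaging suffices. It attains $O(R/n)$ if $\gamma=1$, and a geometric rate otherwise (Theorem 3.5). Hence the rate $n^{-1/2}$ can be improved for every mapping (1.1) with a fixed point (Theorem 4.1).

(3) We construct one mapping that has every index $\gamma\le-1$, with $m$ depending on $\gamma$, on which the worst-case residual of every averaging method is at least $R/(4\sqrt n)$ (Theorem 5.1).

Thus extrapolation is necessary for acceleration exactly when $\gamma\le-1$, in the worst case over mappings of index $\gamma$.

Momentum goes back to Polyak [15] and Nesterov [13]. Our use of it resembles Güler's accelerated proximal method [5], with an Abel mean in place of the resolvent, although there is no objective function here. The proof of (2) adapts the principle, used by Bruck [3], that a nearly isometric mapping nearly preserves means.

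## 2. Preliminaries

The letter $c$ denotes positive constants that depend only on the coefficients in (1.1) and may change from line to line. Put $a(\zeta)=\sum a_k\zeta^k$ and $b(\zeta)=\sum b_k\zeta^k$, so that $\gamma=a'(1)-b'(1)$. For a power series $\pi(\zeta)=\sum\pi_k\zeta^k$ and an integer $L\ge1$, write

$$\pi[x]=\sum_k\pi_kT^kx,\qquad \rho(x,L)=\max_{0\le k,l\le L}\|T^kx-T^lx\|.$$

Infinite series will be used only with summable coefficients and bounded orbits.

**Lemma 2.1.** *(i) For any choice of origin, (1.1) is equivalent to*

$$\sum_k(a_k-b_k)\|T^kx\|^2+\|Ty\|^2-\|y\|^2\le2\langle a[x],Ty\rangle-2\langle b[x],y\rangle.\tag{2.1}$$

*(ii) For a bounded random vector $X$ and $y\in H$,*

$$\mathbb E\|X-y\|^2=\|\mathbb EX-y\|^2+\mathbb E\|X-\mathbb EX\|^2.\tag{2.2}$$

Both statements follow by expanding the squares.

**Lemma 2.2.** *Let $T$ satisfy (1.1) and let $p\in F(T)$. Then $\|Ty-p\|\le\|y-p\|$ for all $y\in C$. The iteration $x_{k+1}=(x_k+Tx_k)/2$ satisfies*

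$$\min_{k<n}\|x_k-Tx_k\|\le2\|x_0-p\|/\sqrt n .$$

*Proof.* The first claim, due to [10], is (1.1) with $x=p$. By (2.2), $\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\frac14\|x_k-Tx_k\|^2$. Now sum over $k<n$. □

**Lemma 2.3.** *Let $T$ satisfy (1.1), let $L\ge2m$, and suppose that $\rho(z,L)=1$. Then*

$$\|T^ky-z\|\le\|y-z\|+c(1+k/L)\qquad\forall y\in C,\ k\ge0.$$

*Proof.* Take $z$ as origin and average (2.1) over $x=T^jz$, $0\le j\le L-m$. Let $u$ and $v$ be the averages of $a[x]$ and $b[x]$. Then $\|u\|\le c$. Since $1-\zeta$ divides $a-b$, telescoping shows that $\|u-v\|\le c/L$ and that the average of the first sum in (2.1) has absolute value at most $c/L$. Hence

$$\|Ty-u\|^2\le\|y-u\|^2+\frac cL\,(1+\|y-u\|).$$

So each application of $T$ increases $(1+\|y-u\|^2)^{1/2}$ by at most $c/L$. □

The next lemma allows us to treat signed coefficients as if they were nonnegative. For $\lambda\in[\frac12,1)$ and an integer $K\ge2$, put

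$$h=\Big\lceil\frac{4\log K}{\log(1/\lambda)}\Big\rceil,\qquad \nu(\zeta)=\frac{\sum_{k\ge0}\lambda^{|k-h|}\zeta^k}{\sum_{k\ge0}\lambda^{|k-h|}},\qquad A(\zeta)=\frac1{1+K(1-\zeta)}.$$

The coefficients of $\nu$ and of $A$ are probability distributions, and $A[x]$ is an Abel mean. Moreover,

$$K(1-\zeta)A=1-A.\tag{2.3}$$

**Lemma 2.4.** *Let $r$ be a real polynomial with $r(1)=1$, and fix $\lambda$ sufficiently close to $1$, depending on $r$. The coefficients of $r\nu$ that are negative or have degree above $2h$ have total absolute value $O(K^{-4})$. The same holds for $r\nu A$, with $(K+2)h$ in place of $2h$.*

*Proof.* Let $d=\deg r$. For $k\ge d$,

$$(r\nu)_k\ge\nu_k\Big(1-(\lambda^{-d}-1)\sum_i|r_i|\Big)\ge0$$

when $\lambda$ is close to $1$. The coefficients with $k<d$ or $k>2h$ have total absolute value $O(\lambda^h)$, and $\lambda^h\le K^{-4}$. Multiplication by $A$ does not increase the negative mass. The mass of $A$ above degree $Kh$ is at most $(K/(K+1))^{Kh}\le2^{-h}\le K^{-4}$. □

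## 3. Main Results

We first treat negative index.

**Assumption 3.1.**

(A1) $T:C\to C$ satisfies (1.1) with $g:=-\gamma>0$, and $F(T)\ne\emptyset$.

(A2) The polynomial $q$ is defined by $a-b=g(1-\zeta)q$, so that $q(1)=1$. The number $\lambda$ is fixed so that Lemma 2.4 applies to $a$ and $q$.

(A3) The integer $K$ is sufficiently large in terms of the coefficients.

In each of the series $q\nu$, $q\nu A$ and $a\nu A$, delete the coefficients described in Lemma 2.4 and rescale the rest to have sum $1$. Applying these weights to the orbit of $z\in C$ gives three convex combinations, denoted respectively by

$$Z(z),\qquad W(z),\qquad U(z).$$

Put $d(z)=Z(z)-W(z)$. The short mean $Z$ costs $O(\log K)$ evaluations of $T$. The long means $W$ and $U$ cost $O(K\log K)$.

---

**Algorithm 3.1** Inertial Abel Mean Algorithm

Given $x\in C$, set $v_0=x$ and $G_0=0$. For $j=1,\dots,K$, do the following.

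**Step 1.** Starting from $y_0=v_{j-1}$, compute

$$y_{t+1}=Z(P_Cy_t)-\frac1KG_{j-1},\qquad t=0,\dots,K-1.$$

**Step 2.** Choose $t_j\in\{0,\dots,K-1\}$ minimizing $\langle Z(P_Cy_t),G_{j-1}\rangle$, and set $z_j=P_Cy_{t_j}$.

**Step 3.** Update the momentum and the position:

$$G_j=G_{j-1}+d(z_j),\qquad v_j=\tfrac12\big(W(z_j)+y_{K-t_j}\big).$$

**Output.** $\hat x=\frac1K\sum_{j=1}^KU(z_j)$.

---

The algorithm does not depend on the choice of origin. In its analysis we may therefore put the origin at any fixed point.

**Lemma 3.2.** *Let Assumption 3.1 hold and let $0\in F(T)$. If $z,z',y\in C$ have norm at most $M$, then*

$$\|U(z)-W(z)\|\le cM/K,\tag{3.1}$$

$$2\langle U(z),y-Ty\rangle\le\|y\|^2-\|Ty\|^2+\frac{2g}K\langle d(z),y\rangle+cK^{-4}M^2,\tag{3.2}$$

$$\langle U(z),d(z')\rangle\le g\langle W(z'),d(z)\rangle+cK^{-3}M^2.\tag{3.3}$$

*Proof.* By Lemma 2.2, the three orbits stay in the ball of radius $M$. Put $\pi=\nu A$. By Lemma 2.4, replacing $Z(z),W(z),U(z)$ by $(q\nu)[z],(q\pi)[z],(a\pi)[z]$ changes each vector by at most $cK^{-4}M$. So it suffices to prove the estimates for the latter vectors, which we denote by the same letters.

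Write $a-q=(1-\zeta)r$ with $r$ a polynomial. By (2.3), $(a-q)\pi=K^{-1}r\nu(1-A)$. This gives (3.1).

Identity (2.3) also gives

$$\big((1-\zeta)q\pi\big)[z]=d(z)/K,\tag{3.4}$$

and hence $(b\pi)[z]=U(z)-gd(z)/K$. Put

$$\delta(y)=\|y\|^2-\|Ty\|^2\ge0,\qquad E(z)=\sum_k(q\pi)_k\,\delta(T^kz).$$

Average (2.1) over $x=T^kz$ with weights $\pi_k$. The result is

$$gE(z)+2\langle U(z),y-Ty\rangle\le\delta(y)+\frac{2g}K\langle d(z),y\rangle.\tag{3.5}$$

The negative mass of $q\pi$ is at most $cK^{-4}$, so $E(z)\ge-cK^{-4}M^2$. This proves (3.2).

Taking $y=0$ in (3.5) shows that $E(z)\le0$, and likewise $E(z')\le0$. Now put $y=T^kz'$ in (3.2), multiply by $(q\pi)_k$ and sum over $k$. The negative weights cause an error of at most $cK^{-4}M^2$. By (3.4),

$$\frac2K\langle U(z),d(z')\rangle\le E(z')+\frac{2g}K\langle d(z),W(z')\rangle+cK^{-4}M^2.$$

Since $E(z')\le0$, this proves (3.3). □

Inequality (3.3) is a one-sided form of the symmetry $\langle u,Bv\rangle=\langle v,Bu\rangle$ enjoyed by the gradient $B$ of a quadratic form. It is what makes momentum effective.

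**Theorem 3.3.** *Under Assumption 3.1, Algorithm 3.1 uses at most $cK^2\log K$ evaluations of $T$ and $K^2$ projections onto $C$. For every $p\in F(T)$, its output satisfies*

$$\|\hat x-p\|\le c\|x-p\|,\qquad\|\hat x-T\hat x\|\le cK^{-3/2}\|x-p\|.$$

*Proof.* The counts follow from the definitions. Take $p=0$, and write $Z_j,W_j,U_j,d_j$ for the values at $z_j$. Put

$$B_j=\max_{i\le j}\big(\|v_i\|^2+\|G_i\|^2\big),\qquad\mu_j=\langle Z_j,G_{j-1}\rangle,$$

$$\Delta_j=\|Z_j\|^2-\|W_j\|^2=2\langle W_j,d_j\rangle+\|d_j\|^2.$$

None of the maps $P_C,Z,W,U$ increases norms. Thus $\|y_t\|\le\|v_{j-1}\|+\|G_{j-1}\|$ in round $j$, and Lemma 3.2 applies to $z_1,\dots,z_j$ with $M^2=2B_{j-1}$.

*The residual.* Let $I\subset\{1,\dots,j\}$ be nonempty and let $y=|I|^{-1}\sum_{i\in I}U_i$. Averaging (3.2) over $z=z_i$, $i\in I$, gives

$$\|y-Ty\|^2\le\frac{2g}{K|I|^2}\Big\langle\sum_{i\in I}U_i,\sum_{i\in I}d_i\Big\rangle+cK^{-4}B_{j-1}.\tag{3.6}$$

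Set $Q_j=\langle\sum_{i\le j}U_i,G_j\rangle$. The left side of (3.6) is nonnegative, so

$$Q_j\ge-\frac cKB_{j-1},\qquad\langle U_j,d_j\rangle\ge-\frac cKB_{j-1}.\tag{3.7}$$

*The position.* By the choice of $t_j$, each step of Step 1 satisfies

$$\|y_{t+1}\|^2\le\|y_t\|^2-\frac{2\mu_j}K+\frac{\|G_{j-1}\|^2}{K^2}.$$

Also $\|W_j\|^2\le\|y_{t_j}\|^2-\Delta_j$. The indices $t_j$ and $K-t_j$ add up to $K$, so convexity of the squared norm gives

$$\|v_j\|^2\le\|v_{j-1}\|^2-\mu_j-\frac{\Delta_j}2+\frac{\|G_{j-1}\|^2}{2K}.\tag{3.8}$$

*The momentum.* We have

$$Q_j-Q_{j-1}=\sum_{i<j}\langle U_i,d_j\rangle+\langle U_j,G_{j-1}\rangle+\langle U_j,d_j\rangle.$$

Up to errors of at most $cB_{j-1}/K$, the three terms are bounded above as follows:

- the first by $g\langle W_j,G_{j-1}\rangle$, using (3.3);
- the second by $\langle W_j,G_{j-1}\rangle$, using (3.1);
- the third by $(1+g)\langle U_j,d_j\rangle$, using (3.7), and hence by $(1+g)\langle W_j,d_j\rangle$, using (3.1).

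Define $\Phi_j=Q_j/(1+g)+\frac12\|G_j\|^2$. Since $W_j+d_j=Z_j$, we obtain

$$\begin{aligned}\Phi_j-\Phi_{j-1}&\le\langle W_j,G_{j-1}\rangle+\langle W_j,d_j\rangle+\langle d_j,G_{j-1}\rangle+\tfrac12\|d_j\|^2+\frac cKB_{j-1}\\&=\mu_j+\frac{\Delta_j}2+\frac cKB_{j-1}.\end{aligned}\tag{3.9}$$

*Conclusion.* Adding (3.8) and (3.9) and summing gives

$$\|v_j\|^2+\Phi_j\le\|x\|^2+\frac cK\sum_{i<j}B_i.\tag{3.10}$$

Together with (3.7), this implies $B_j\le2\|x\|^2+\frac cK\sum_{i<j}B_i$. By induction, $B_j\le2(1+c/K)^j\|x\|^2$, so $B_K\le c\|x\|^2$. In particular $\|\hat x\|\le c\|x\|$.

Now (3.10) gives $Q_K\le c\|x\|^2$. Taking $I=\{1,\dots,K\}$ in (3.6), we get $\|\hat x-T\hat x\|^2\le cK^{-3}\|x\|^2$. □

We turn to $\gamma>-1$. The next lemma does not assume that a fixed point exists.

**Lemma 3.4.** *Let $T$ have index $\gamma>-1$. There is $\theta_0>0$, depending only on the coefficients, with the following property. Let $0<\theta\le\theta_0$, let $L\ge\theta^{-10}$ be even, and let $z\in C$. Among $\lceil\theta^{-2}\rceil$ prescribed convex combinations of the points $T^kz$, $k\le c\theta^{-2}L$, there is a point $z'$ with $\|z'-z\|\le c\theta^{-2}\rho(z,L)$ and*

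$$\begin{cases}\rho(z',L/2)\le\frac12(1+c\theta)\,\rho(z,L)&\text{if }\gamma=1,\\[2pt] \rho(z',L)\le c\theta\,\rho(z,L)&\text{if }\gamma\ne1.\end{cases}$$

*Proof.* If $\rho(z,L)=0$, then $z$ is fixed and there is nothing to prove. Otherwise normalize so that $z=0$ and $\rho(z,L)=1$. Let $\Lambda=1$ if $\gamma=1$, and $\Lambda=1+|\gamma|(1+2/|\gamma-1|)$ otherwise. All times below are at most $(2\Lambda\lceil\theta^{-2}\rceil+3)L$. By Lemma 2.3, all points below therefore have norm at most $c\theta^{-2}$.

Put $x(t)=T^{\lfloor t\rfloor}z$, $\ell=\theta L$ and $L'=L-3\ell$. Let $\xi_0$ be $\ell$ plus two independent uniform variables on $[0,\ell]$. Let $\xi$ be $\xi_0$ plus an independent uniform variable on $[0,L']$. Denote the mean and variance of $x(s+\xi)$ by $\bar x(s)$ and $V(s)$, and set

$$f(s,y)=\mathbb E\|x(s+\xi)-y\|^2=\|\bar x(s)-y\|^2+V(s).$$

The two uniform summands give $|\partial_sf|\le c\theta^{-5}/L$ and, almost everywhere, $|\partial_s^2f|\le c\theta^{-6}/L^2$.

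By (1.1), $\sum a_kf(s+k,Ty)\le\sum b_kf(s+k,y)$ for $s\ge-\ell$. Expand the left side about $s+a'(1)$ and the right side about $s+b'(1)$. The first-order terms vanish. After shifting $s$, we get

$$f(s+\gamma,Ty)\le f(s,y)+c\theta^{-6}L^{-2}\qquad(s\ge-1).\tag{3.11}$$

The function

$$D(s,t)=\mathbb Ef(s,x(t+\xi))=\|\bar x(s)-\bar x(t)\|^2+V(s)+V(t)$$

is symmetric, and (3.11) gives

$$D(s+\gamma,t+1)\le D(s,t)+c\theta^{-6}L^{-2}.\tag{3.12}$$

Applying (3.12) and then its transpose advances both arguments by $1+\gamma>0$. Iterate this, and use the bound on $\partial_sf$ for the last incomplete step. Since $L\ge\theta^{-10}$, we obtain

$$D(s+u,t+u)\le D(s,t)+c\theta^2\qquad(s,t,u\ge0).\tag{3.13}$$

In particular, $V(s+u)\le V(s)+c\theta^2$.

Consider the first $\lceil\theta^{-2}\rceil$ consecutive intervals of length $2\Lambda L$ in $[0,\infty)$. Since $V\ge0$ and $V(0)\le1$, there is one of them, say $J$, between whose endpoints $V$ decreases by at most $\theta^2$. The oscillation of $V$ on $J$ is then at most $c\theta^2$. Let $s$ be the midpoint of $J$ and let $z'=\bar x(s)$. Iterating (3.11) from $f(s,z')=V(s)$ gives

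$$\|T^kz'-\bar x(s+\gamma k)\|\le c\theta\qquad(0\le k\le L).\tag{3.14}$$

Suppose that $\gamma=1$. Define $\bar x_0$ and $D_0$ using $\xi_0$ in place of $\xi$. Then (3.13) also holds for $D_0$, and $D_0(L',0)\le\rho(z,L)^2=1$. Hence

$$\|\bar x'(t)\|=\frac{\|\bar x_0(t+L')-\bar x_0(t)\|}{L'}\le\frac{1+c\theta}L.$$

With (3.14), this proves the first case.

Suppose that $\gamma\ne1$. Take $t_1,t_2$ within $|\gamma|L$ of $s$, ordered so that $(t_2-t_1)/(\gamma-1)\ge0$. Let $k$ be the integer part of this ratio and put $t=t_1-k$. By the choice of $\Lambda$, the points $t$, $t+k$ and $t+\gamma k$ lie in $J$. Iterating (3.12) from $D(t,t)=2V(t)$ gives $\|\bar x(t+\gamma k)-\bar x(t_1)\|\le c\theta$.

Also $|t+\gamma k-t_2|\le|\gamma-1|$ and $\|\bar x'\|\le c\theta^{-3}/L$. Hence $\|\bar x(t_2)-\bar x(t_1)\|\le c\theta$. With (3.14), this proves the second case. □

**Theorem 3.5.** *Let $T:C\to C$ have index $\gamma>-1$.*

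*(i) If $\gamma=1$ and $F(T)\ne\emptyset$, then for every $n\ge1$ there is an averaging method with at most $n$ evaluations whose residual is at most $c\operatorname{dist}(x,F(T))/n$.*

*(ii) If $\gamma\ne1$, then $F(T)\neq\emptyset$. For every sufficiently large even $L$, depending only on the coefficients,*

$$\operatorname{dist}(x,F(T))\le c\,\rho(x,L)\qquad\forall x\in C.\tag{3.15}$$

*For each such $L$, the iteration $x_{n+1}=S_Lx_n$ converges in norm to a fixed point at a geometric rate.*

*Proof.* (i) Fix an even $L_*\ge\theta_0^{-10}$. For an integer $J\ge1$, put

$$L_j=2^{J-j}L_*,\qquad\theta_j=\theta_02^{-\min\{j,J-j\}/10}.$$

Then $L_j\ge\theta_j^{-10}$ and $\sum_{j<J}\theta_j\le c$. Start from $z_0=x$. Among the candidates given by Lemma 3.4 for $(z_j,L_j,\theta_j)$, let $z_{j+1}$ minimize $\rho(\cdot,L_{j+1})$. Then

$$\|z_J-Tz_J\|\le2^{-J}\prod_{j<J}(1+c\theta_j)\,\rho(x,L_0)\le c2^{-J}\operatorname{dist}(x,F(T)).$$

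The number of evaluations is at most $c\sum_j\theta_j^{-2}L_j\le c2^J$. Choose the largest $J$ for which this last bound is at most $n$. If there is none, return $x$.

(ii) Fix $\theta$ so that $c\theta\le\frac12$ in Lemma 3.4, and let $L\ge\theta^{-10}$. Repeated use of the lemma gives points $z_j$, with $z_0=x$, such that

$$\rho(z_j,L)\le2^{-j}\rho(x,L),\qquad\|z_{j+1}-z_j\|\le c2^{-j}\rho(x,L).$$

Thus $z_j\to p\in C$, where $\|p-x\|\le c\rho(x,L)$, and $T^kz_j\to p$ for $k\le m$. Apply (1.1) to the pair $(z_j,p)$ and let $j\to\infty$. This gives $\|p-Tp\|^2\le0$ and proves (3.15).

Two of the points averaged in $S_Lx$ are at distance $\rho(x,L)$. So (2.2) gives, for every $p\in F(T)$,

$$\|S_Lx-p\|^2\le\|x-p\|^2-\frac{\rho(x,L)^2}{2(L+1)}.\tag{3.16}$$

By (3.15), $\operatorname{dist}(x_n,F(T))$ decreases geometrically. By (3.16), $\|x_{n+k}-x_n\|\le2\operatorname{dist}(x_n,F(T))$ for all $k$. The set $F(T)$ is closed by quasi-nonexpansiveness, and the claim follows. □

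The order in (i) is optimal for averaging methods. For $Tx=\frac n{n+1}x$ on $\mathbb R$ and the starting point $1$, every point obtainable with $n$ evaluations is at least $1/e$. Its residual is therefore at least $1/(e(n+1))$.

## 4. Applications

The ranges $\gamma<0$ and $\gamma>-1$ together cover the whole class.

**Theorem 4.1.** *Let $T:C\to C$ be normally $m$-generalized hybrid with known coefficients and $F(T)\ne\emptyset$. For $x\in C$ and $n\ge2$, a deterministic method with at most $n$ evaluations of $T$ and of $P_C$ produces a point $\mathcal M_nx\in C$ such that, for all $p\in F(T)$,*

$$\|\mathcal M_nx-p\|\le c\|x-p\|,\qquad\|\mathcal M_nx-T\mathcal M_nx\|\le c\Big(\frac{\log n}n\Big)^{3/4}\|x-p\|.$$

*Proof.* If $\gamma\le-1$, use Theorem 3.3 with $K$ of order $(n/\log n)^{1/2}$, and return $x$ when $n$ is too small. If $\gamma>-1$, use Theorem 3.5. By Lemma 2.2, the output of an averaging method is no farther from $p$ than $x$ is, and $\|y-Ty\|\le2\operatorname{dist}(y,F(T))$ for all $y\in C$. □

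This method can be appended to any strongly convergent scheme without changing its limit. For example, the set $\Gamma$ below may be the solution set of a split equilibrium problem, as in [6].

**Theorem 4.2.** *Let $T$ be as in Theorem 4.1, and suppose that $\{u_n\}\subset C$ converges strongly to $v\in F(T)\cap\Gamma$. Then $w_n=\mathcal M_nu_n$ converges strongly to $v$, and $\|w_n-Tw_n\|=o((\log n/n)^{3/4})$.*

*Proof.* Apply Theorem 4.1 with $x=u_n$ and $p=v$. □

When all indices exceed $-1$ and differ from $1$, the multiple Cesàro means of [6] need neither growing length nor projections to reach a common fixed point.

**Theorem 4.3.** *Let $T_1,\dots,T_N:C\to C$ be commuting normally $m$-generalized hybrid mappings with indices in $(-1,\infty)\setminus\{1\}$. Then $F=\bigcap_iF(T_i)\ne\emptyset$. For every sufficiently large fixed even $L$, the iteration*

$$x_{n+1}=\frac1{(L+1)^N}\sum_{\mu_1=0}^L\cdots\sum_{\mu_N=0}^LT_1^{\mu_1}\cdots T_N^{\mu_N}x_n$$

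*converges in norm to a point of $F$ at a geometric rate.*

*Proof.* Each $F(T_i)$ is nonempty by Theorem 3.5. By Lemma 2.2,

$$\|T_i^ky-x\|\le\|y-x\|+2\operatorname{dist}(x,F(T_i)).$$

Hence the joint orbit of $x$ stays within $2\sum_i\operatorname{dist}(x,F(T_i))$ of $x$. Let $v\in C$ be a weak cluster point of its means over the cubes $\{0,\dots,n\}^N$. As in [6], averaging (2.1) over these cubes and telescoping gives $\|T_iy-v\|\le\|y-v\|$ for all $i$ and all $y\in C$. Thus $v\in F$, and (3.15) yields

$$\operatorname{dist}(x,F)\le c\sum_i\rho_i(x,L),$$

where $\rho_i$ is the orbit diameter for $T_i$. For the multiple mean, (3.16) holds with $\max_i\rho_i(x,L)^2/(2(L+1)^N)$ as the subtracted term. We conclude as in Theorem 3.5(ii). □

## 5. Example

We now compare averaging and inertia on a mapping for which the gap between them can be proved. Its first component is a slow linear contraction. The squared norm lost by that component is stored in a second, oscillating component, which the coefficients in (1.1) almost cancel.

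**Theorem 5.1.** *There is a mapping $T:H\to H$ of a separable Hilbert space, with $F(T)=\{0\}$, that has the following properties.*

*(i) For every $\gamma\le-1$, it is normally $m$-generalized hybrid of index $\gamma$ for some $m=m(\gamma)$.*

*(ii) For every $n\ge1$, there is a starting point of norm $1$ from which every averaging method with $n$ evaluations has residual at least $1/(4\sqrt n)$.*

*(iii) There is one starting point from which, for all $n\ge2$, every such method has residual at least $1/(6\lceil\log_2n\rceil\sqrt n)$.*

*Proof.* In this proof, $c$ denotes absolute constants.

*Construction.* Let $H=L^2(0,1)\oplus L^2(\mathbb R)$. On $L^2(0,1)$, put

$$(Sw)(s)=sw(s),\qquad f(w)=\|w\|^2-\|Sw\|^2,\qquad e(s)=\tfrac18\sqrt{1-s}.$$

Choose a smooth $\psi\ge0$ of norm $1$ supported in $(0,\log2)$, and put $\omega(t)=\psi(\cdot-\log t)$ for $t\ge1$. These unit vectors have nonnegative inner products, and no two are proportional. Moreover, $\omega(t)\perp\omega(t')$ when $t'\ge2t$.

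Given a nonzero $w\ge0$, write $f=f(w)$ and define

$$w_1=Sw+\sqrt f\,e,\qquad w_k=S^{k-1}w_1,\qquad\varphi(t)=\|w\|^2-\int_0^1s^{2(t-1)}w_1(s)^2\,ds.$$

We have $0\le\langle Sw,e\rangle\le\sqrt f/8$ and $\|e\|\le1/8$. Hence $f/2\le\varphi(1)\le f$ and $f(w_1)\le2f$. Since $1-s^{2(t-1)}\le t(1-s^2)$, it follows that

$$f/2\le\varphi(t)\le3ft\qquad(t\ge1).\tag{5.1}$$

The two *tracks* of $w$ are the sequences $(w_k,u_k)_{k\ge1}$ with

$$u_k=\pm(-1)^k\sqrt{\varphi(k)}\,\omega(k),$$

where the sign $\pm$ is fixed along each track. Every point of a track has norm $\|w\|$. Let $C$ be the closed convex hull of all tracks and all points $(w,0)$ with $w\ge0$.

Let $T$ send each point of a track to the next one. This is well defined, because $u_k$ determines $k$ and the sign, while $w_{k+1}=Sw_k$ and $\|u_{k+1}\|^2=\|u_k\|^2+f(w_k)$.

Suppose that $y=(w,u)\in C$ lies on no track. If $w=0$, put $Ty=0$. Otherwise let $Ty$ be the first point of a track of $w$, with the sign chosen so that $\langle u_1,u\rangle\le0$.

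In every case, if $y=(w,u)$ and $Ty=(w^+,u^+)$, then

$$\|Ty\|\le\|y\|,\qquad w^+\ge Sw,\qquad\|y-Ty\|^2\ge\|u^+\|^2\ge f(w)/2.\tag{5.2}$$

In particular, $F(T)=\{0\}$.

*Cancellation of the second component.* Use $r^j/j!\le\exp(r)-1$ with $r=-2(t-1)\log s$. This gives $|\varphi^{(j)}(t)|\le j!\,(t-1)^{-j}\varphi(t)$ for $j\ge1$ and $t>1$. Also $\|\omega^{(j)}(t)\|\le ct^{-j}$ for $j\le6$. By (5.1), the sixth derivative of $\sqrt{\varphi(t)}\,\omega(t)$ therefore has norm at most $c\sqrt f\,t^{-11/2}$ for $t\ge2$.

Because of the alternating signs, the vector

$$\hat u_k=2^{-6}\sum_{i=0}^6\binom6iu_{k+i}$$

is a constant multiple of a sixth difference of that function. Thus $\|\hat u_k\|\le c\sqrt f\,k^{-11/2}$ for $k\ge2$.

Let $(w'_l,u'_l)$ be any track, and let $f'$ be the corresponding value of $f$. Since $\hat u_k\perp u'_l$ for $l\ge2k+12$, estimate (5.1) gives

$$|\langle\hat u_k,u'_l\rangle|\le c\sqrt{ff'}\,(k+l)^{-5}\qquad(k\ge2,\ l\ge1).\tag{5.3}$$

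Define the positive linear functionals

$$\Lambda_k(v)=2^{-7}\int_0^1(1-s)^2s^ke(s)v(s)\,ds.$$

Since $w'_l\ge\sqrt{f'}s^{l-1}e$,

$$\Lambda_k(w'_l)\ge2^{-13}\sqrt{f'}\int_0^1(1-s)^3s^{k+l-1}ds\ge c^{-1}\sqrt{f'}\,(k+l)^{-4}.\tag{5.4}$$

We claim that there is an absolute integer $k_0\ge2$ such that, for $j\ge k\ge k_0$ and every $y=(v,u)\in C$ with $Ty=(v^+,u^+)$,

$$|\langle\hat u_j,u\rangle|\le\tfrac12\sqrt f\,\Lambda_k(v),\qquad|\langle\hat u_j,u^+\rangle|\le\tfrac12\sqrt f\,\Lambda_k(v).\tag{5.5}$$

For $y$ on a track, both inequalities follow from (5.3) and (5.4) once $k_0$ is large. The first is a closed convex condition on $y$ that also holds at the points $(v,0)$ with $v\ge0$. It therefore holds on $C$. If $y$ lies on no track, then $u^+$ is a multiple of $\omega(1)$, which is orthogonal to $\hat u_j$. This proves the claim.

*Proof of (i).* Let $\gamma\le-1$. Choose a polynomial $\beta$ with nonnegative coefficients, divisible by $\zeta^2$, such that $\beta(1)=1$ and $\beta'(1)=1-\gamma$. Put

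$$\chi=\Big(\frac{1+\zeta}2\Big)^6,\qquad a=\zeta^{k_0}\chi\,\frac{1+\zeta^2}2,\qquad b=\zeta^{k_0}\chi\beta.$$

These coefficients have index $\gamma$. The norm $\|T^kx\|$ is constant for $k\ge1$, and $\|Ty\|\le\|y\|$. By (2.1), it therefore suffices to show that

$$\langle a[x],Ty\rangle-\langle b[x],y\rangle\ge0\qquad\forall x,y\in C.\tag{5.6}$$

This is clear if $Tx=0$. Otherwise $T^{k_0}x=(w_k,u_k)$ lies on a track, with $k\ge k_0$. Write $y=(v,u)$. On $[0,1]$ we have $\chi\ge2^{-6}$ and

$$s\,\frac{1+s^2}2-\beta(s)\ge s\,\frac{1+s^2}2-s^2=\frac{s(1-s)^2}2.$$

Since $v^+\ge Sv\ge0$ and $w_k\ge\sqrt f\,s^{k-1}e$, the first components contribute at least $\sqrt f\,\Lambda_k(v)$ to (5.6). The second components of $a[x]$ and $b[x]$ are convex combinations of vectors $\hat u_j$ with $j\ge k$. By (5.5), they contribute at least $-\sqrt f\,\Lambda_k(v)$. This proves (5.6).

Finally, extend $T$ to $H$ as $TP_C$. Inequality (1.1) persists, because $a_0=b_0=0$, all $b_k\ge0$, and $\|z-P_Cy\|\le\|z-y\|$ for $z\in C$. The fixed point set does not change.

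*Proof of (ii).* Let $w^{(n)}\ge0$ have norm $1$ and be supported where $\frac1{4n}<1-s^2<\frac1{2n}$. Start from $(w^{(n)},0)$. By (5.2) and induction, every point obtained by averaging with $n$ evaluations lies in $C$ and has first component at least $S^nw^{(n)}$. Its squared residual is therefore at least

$$\frac12f(S^nw^{(n)})\ge\frac12\cdot\frac1{4n}\Big(1-\frac1{2n}\Big)^n\ge\frac1{16n}.$$

*Proof of (iii).* Start from $\big(\sum_{j\ge1}j^{-1}w^{(2^j)},0\big)$. The series converges because its terms have disjoint supports. Given $n\ge2$, take $j=\lceil\log_2n\rceil$. The argument for (ii) gives a residual of at least $1/(4j2^{j/2})\ge1/(6j\sqrt n)$. □

By Lemma 2.2, the order in (ii) is exact. From the starting point in (iii), Algorithm 3.1 has residual $O((\log n/n)^{3/4})$. The mapping is defined on all of $H$, so the algorithm uses no projections here. Its only step outside Definition 1.2 is the subtraction of the momentum term.

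## 6. Conclusion

Every normally $m$-generalized hybrid self-mapping with a fixed point can be accelerated beyond the quasi-nonexpansive rate, given its coefficients and the projection onto its domain. For averaging methods, the worst-case rate at a given index is $n^{-1/2}$ for $\gamma\le-1$, $n^{-1}$ for $\gamma=1$, and geometric otherwise. In the first range, inertia gives a polynomial improvement over every averaging method.

We do not know whether the exponent $3/4$ is optimal. By Theorem 4.1 and [14], the best exponent that deterministic methods can attain on the whole class lies in $[3/4,1]$. Theorem 3.3 concerns a single mapping, and we leave open its extension to commuting families that contain mappings of index at most $-1$.

## References

[1] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A-B 280 (1975), 1511–1514.

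[2] H.H. Bauschke, T.T. Tung, Cesàro Means of Firmly Nonexpansive Iterates Need Not Converge Strongly, arXiv:2605.25491 (2026).

[3] R.E. Bruck, A Simple Proof of the Mean Ergodic Theorem for Nonlinear Contractions in Banach Spaces, Israel J. Math. 32 (1979), 107–116.

[4] J.P. Contreras, R. Cominetti, Optimal Error Bounds for Non-Expansive Fixed-Point Iterations in Normed Spaces, Math. Program. 199 (2023), 343–374.

[5] O. Güler, New Proximal Point Algorithms for Convex Minimization, SIAM J. Optim. 2 (1992), 649–664.

[6] L.Y. Haruna, M.S. Lawan, G.C. Ugwunnadi, M. Aphane, Strong Convergence of Cesàro Mean Sequences and Split Equilibrium Solutions via Hybrid Mappings in Hilbert Spaces, Int. J. Anal. Appl. 23 (2025), 289.

[7] M. Hojo, W. Takahashi, I. Termwuttipong, Strong Convergence Theorems for 2-Generalized Hybrid Mappings in Hilbert Spaces, Nonlinear Anal. 75 (2012), 2166–2176.

[8] U. Jang, E.K. Ryu, Higher-Order Derivatives Do Not Accelerate the Computation of Fixed Points, arXiv:2607.05947 (2026).

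[9] P. Kocourek, W. Takahashi, J.-C. Yao, Fixed Point Theorems and Weak Convergence Theorems for Generalized Hybrid Mappings in Hilbert Spaces, Taiwan. J. Math. 14 (2010), 2497–2511.

[10] A. Kondo, W. Takahashi, Attractive Point and Weak Convergence Theorems for Normally N-Generalized Hybrid Mappings in Hilbert Spaces, Linear Nonlinear Anal. 3 (2017), 297–310.

[11] F. Lieder, On the Convergence Rate of the Halpern-Iteration, Optim. Lett. 15 (2021), 405–418.

[12] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[13] Y. Nesterov, A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983), 372–376.

[14] J. Park, E.K. Ryu, Exact Optimal Accelerated Complexity for Fixed-Point Iterations, Proc. 39th International Conference on Machine Learning, PMLR 162 (2022).

[15] B.T. Polyak, Some Methods of Speeding Up the Convergence of Iteration Methods, USSR Comput. Math. Math. Phys. 4 (1964), no. 5, 1–17.

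[16] S. Sabach, S. Shtern, A First Order Method for Solving Convex Bilevel Optimization Problems, SIAM J. Optim. 27 (2017), 640–660.
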